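\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{LE}{Lemma}[section]
\newtheorem{THM}[LE]{Theorem}
\newtheorem{CO}[LE]{Corollary}
\newenvironment{PROOF}{\noindent{\sc Proof:}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Accidental concentration is cheap to remove:\\ tight bounds on the price of de-risking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal solutions often concentrate resources, and experiments show that the concentration can often be
reduced at little cost. We prove that this holds for every convex problem with Gaussian or uniform random
costs, provided that the location of the concentration cannot be predicted before the costs are drawn.
Our bound on the cost increase applies to arbitrary convex risk features, caps all of them at once, does not
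involve the dimension, and is tight up to an absolute constant. For uniform costs, a fixed percentage of extra
cost buys a polynomial reduction in concentration. The proofs rest on a new coupling of two Gaussian vectors.
\end{abstract}

\section{Introduction}
Let $x^*$ be an optimal solution to a problem
\begin{align}\label{eq:nominal}
\min\, c(x), \quad \text{s.t.}\ x\in P,
\end{align}
and let $\phi_i(x)$, $i\in I$, be \emph{features} whose large values signal risk, such as the cargo on a link or the
heat generated by a power line. Bienstock and Sisson \cite{BS} observe that $x^*$ tends to make a few features very large.
They give a cutting-plane method that ends in one of two ways:
\begin{itemize}
\item[(a)] it finds a feasible point with much lower risk and slightly higher cost, or
\item[(b)] it certifies that there is no such point.
\end{itemize}
Their experiments strongly favor (a). In their DC power flow models, for instance, thermal risk falls by about one half while cost rises
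by about one percent. They point out that such an outcome depends on $P$ and cannot be guaranteed.

This paper asks why (a) is so common, and how much it can cost. We regard \eqref{eq:nominal} as one draw from a population
of instances with random costs. We show that all features can then be pushed, simultaneously, toward the levels that they
\emph{usually} take at the optimum. We determine the worst-case price of doing so up to a constant factor.
The only properties of $P$ that we use are compactness and convexity, and without convexity the same bound holds for a lottery over solutions.

\subsection{Motivation}
Suppose that one unit of flow must cross a river. If there is one bridge, it carries everything and nothing can be done.
If there are $n$ similar bridges with random tolls, the optimum again uses a single bridge, but splitting the flow
among the few cheapest ones costs little. The two optimal solutions look alike. The difference is that in the second case
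the heavily used bridge changes from draw to draw. We call such concentration \emph{accidental}.

Optimization itself produces accidental concentration. Take a bounded linear program in standard form with $m$ rows, $n$ columns
and i.i.d.\ continuous costs, whose feasible set is invariant under a transitive group of permutations of the columns.
All variables have the same mean at the optimum. Yet at most $m$ are nonzero, so on average the largest is at least $n/m$ times that mean.

For general $P$ it is not evident that such concentration is cheap to remove. Relieving one feature may
change the whole solution and overload other features.

\subsubsection{Why averaging perturbed optima is not enough}
A natural remedy is to add independent noise to the costs, re-solve, and average the results.
Let the costs be driven by a standard Gaussian vector $g$, and for $0\le\theta\le1$ write
\[
T_\theta f(g)\ \doteq\ \E_\omega\, f\big(\theta g+\sqrt{1-\theta^2}\,\omega\big),
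\]
with $\omega$ an independent copy of $g$. The remedy is to use $T_\theta x^*(g)$. It has two defects.\\

\noindent{\bf 1. It does not control the maximum.} Fix $n$ and $\theta>0$, and take many independent rivers with Gaussian tolls.
At one of them, some bridge is so cheap that it remains optimal under almost every perturbation. The largest flow stays close to $1$.\\

\noindent{\bf 2. It pays for irrelevant variables.} Append $k$ variables in $[-1,1]$ that have standard Gaussian costs and
affect no feature. Averaging loses an additional amount of order $(1-\theta)k$. Our bound grows only as $\sqrt k$.

\subsubsection{Our approach}\label{sec:setup}
We also average optimal solutions for perturbed costs, but we design the perturbation. The setting is as follows.
\begin{itemize}
\item $P\subset\R^N$ is nonempty and compact, $I$ is finite, and each $\phi_i:\R^N\to\R$ is convex.
A feature may itself be a maximum over the choices of an adversary.
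\item The vector $g$ has the standard Gaussian law $\gamma$ on $\R^d$, and the cost is
\[
c(x|g)\ =\ c_0(x)+u(g)^TBx,
\]
where $c_0:\R^N\to\R$ is convex, $B$ is a matrix and $u$ is $1$-Lipschitz. All norms are Euclidean. This covers Gaussian
coefficients with any mean and covariance, and independent uniform coefficients.
\end{itemize}
Fix a Borel choice $x^*(g)$ of optimal solution. The scale of the cost noise is measured by
\[
D^2\ \doteq\ \E\,\|B(x^*(g)-\E x^*(g))\|^2 .
\]
The \emph{price} of a vector of caps $\kappa\in\R^I$ is
\[
\Pi(\kappa)\ \doteq\ \E\Big[\min\{c(x|g): x\in P,\ \phi_i(x)\le\kappa_i\ \ \forall i\in I\}\ -\ c(x^*(g)|g)\Big].
\]
The risk metrics of \cite{BS} are weighted averages of the sorted features, such as the maximum or the mean of the top ten.
Caps bound all of these metrics at once. For convex $P$ our results are the following.\\

\noindent{\bf Arbitrary features} (Theorem \ref{thm:main}). Suppose that $\phi_i(x^*)\le\Lambda_i$, and call feature $i$ \emph{hot}
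when it exceeds a chosen level $\tau_i\le\Lambda_i$. Suppose that each feature is hot at the optimum with probability at most $p$, and that
on average at most $h$ features are hot. Then, for $2\le r\le 1/(4p)$, the caps $\kappa_i=\tau_i+(\Lambda_i-\tau_i)/r$ satisfy
\begin{align}\label{eq:main}
\Pi(\kappa)\ \le\ 16\,D\sqrt h\ \frac{\ln r}{\sqrt{\ln(1/p)}}.
\end{align}
This is tight up to the constant (Theorem \ref{thm:lower}). The hypothesis does not restrict the instance, since
$\tau_i$ can always be taken to be the $(1-p)$-quantile of $\phi_i(x^*)$.\\

\noindent{\bf Activities} (Theorems \ref{thm:gauss} and \ref{thm:unif}). Suppose that the features are the amounts spent on
disjoint groups of variables, and that each cost coefficient has independent relative noise of size $\sigma$. Let $R$ be the ratio
between the peak level of an activity at the optimum and the largest mean level. The worst-case relative price of dividing the peak by $r\ge2$ is
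\[
\begin{array}{l|c|c}
\text{noise}&\text{relative price}&\text{range}\\ \hline
\text{Gaussian}&\Theta\big(\sigma\ln r/\sqrt{\ln R}\big)& r\le\sqrt R/8\\
\text{uniform}&\Theta\big(\sigma\ln r/\ln R\big)&\ln R\le r\le R^{1/32}
\end{array}
\]
So the price of halving the peak tends to zero as $R\to\infty$, uniformly over all feasible sets. With uniform
noise, a small relative budget $\xi$ divides the peak by $R^{\Omega(\xi/\sigma)}$ for large $R$.\\

Section \ref{sec:algo} constructs the perturbation and derives these bounds, together with a version for mixed-integer sets.
Section \ref{sec:examples} gives two applications and the lower bounds.

\subsection{Review of prior work}
The de-risking problem is taken from \cite{BS}, where the analysis concerns finite termination and the validity of the two outcomes.
That protection is often cheap was observed earlier for linear programs with uncertain coefficients \cite{BN,BeSi} and for logistics networks \cite{KBN}.
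Random costs are standard in smoothed analysis. Isolation results there \cite{BV,Fr} bound from \emph{below} the margin by which
the optimum wins. We need upper bounds, for alternatives that meet many constraints.

The closest mathematical work concerns multiple valleys of Gaussian fields. Chatterjee \cite{Ch} proved, for nonnegative correlations,
that small fluctuations of the optimal value imply many nearly optimal, nearly orthogonal solutions. His tools include the perturbation
$T_\theta$ and hypercontractivity. Ding, Eldan and Zhai \cite{DEZ} removed the sign condition and obtained exponentially more solutions.
The idea that an unpredictable optimum has many close competitors comes from this literature. However, near-orthogonality is a statement about
average overlap. Nearly orthogonal solutions can all overload the same link, so these theorems give no cap on the largest feature.
Our results cap every feature, and they allow features that are unrelated to the covariance of the costs.

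We use Nelson's hypercontractive inequality \cite{Ne} and Talagrand's transport inequality \cite{Ta}. Bounding the cost of a coupling by an entropy goes back to Marton \cite{Ma}.
Transport is used in algorithmic fairness to make data independent of a label \cite{Go}, and Lemma \ref{le:forget} is an instance of that idea.
Modifying a Gaussian vector increment by increment is familiar from stochastic proofs of such inequalities \cite{Le}.
To our knowledge, the multistage coupling of Theorem \ref{thm:coupling} and the resulting price bounds are new.

\section{Algorithm}\label{sec:algo}
Let $A_i\subseteq\R^d$, $i\in I$, be Borel sets with $\gamma(A_i)\le p$ and $\sum_i\gamma(A_i)\le h$, where $p,h>0$. Let $2\le r\le1/(4p)$.
In the application, $A_i$ is the set of $g$ for which feature $i$ is hot at $x^*(g)$.

Algorithm \ref{alg} generates two standard Gaussian vectors $g,g'$ that are close to each other, and such that, given $g$, no event $g'\in A_i$ is likely.
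It is a device for the proof, and we do not claim that it is efficient. Once the price is known to be small,
a de-risked point can be found by solving the capped problem or by the method of \cite{BS}.

For $j\ge1$ set
\[
a_j=\frac{2^{-j-1}}{r},\qquad \Delta_j=\min\Big\{1,\ \frac{4\ln(2/a_j)}{\ln(1/p)}\Big\},\qquad \theta_j=\sqrt{1-\Delta_j},
\]
and let $J$ be the first index with $\Delta_J=1$. Define
\[
A_i^0=A_i,\qquad A_i^j=\{w:\ T_{\theta_j}\one_{A_i^{j-1}}(w)>a_j\}\quad(1\le j\le J).
\]
Thus $A_i^j$ consists of the points from which one Gaussian increment is too likely to land in $A_i^{j-1}$.

\begin{algorithm}[ht]
\caption{RECOUPLE}\label{alg}
\begin{algorithmic}[1]
\State Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_J$. Set $w_J=w'_J=0$.
\For{$j=J,J-1,\dots,1$}
\State For each $i$ with $w'_j\notin A_i^j$, let $E_i=\{\omega:\ \theta_jw'_j+\sqrt{\Delta_j}\,\omega\in A_i^{j-1}\}$. Then $\gamma(E_i)\le a_j$.
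\State Take the coupling of Lemma \ref{le:stage} for these sets, with $a=a_j$.
\State Using fresh randomness, draw $\omega'_j$ from its conditional law given $\omega_j$ under that coupling.
\State Set $w_{j-1}=\theta_jw_j+\sqrt{\Delta_j}\,\omega_j$ and $w'_{j-1}=\theta_jw'_j+\sqrt{\Delta_j}\,\omega'_j$.
\EndFor
\State Output $g=w_0$ and $g'=w'_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Preliminary discussion of Algorithm \ref{alg}}
By a \emph{Gaussian pair} we mean two random vectors on one probability space, each with law $\gamma$. They need not be jointly Gaussian.
We write $H$ for Shannon entropy, with natural logarithms. We use two published inequalities.
\begin{itemize}
\item Nelson \cite{Ne}: $\|T_\theta f\|_{L^2(\gamma)}\le\|f\|_{L^{1+\theta^2}(\gamma)}$. If $0\le f\le1$ and $\Delta=1-\theta^2$, this gives
\begin{align}\label{eq:nelson}
\E\,(T_\theta f)^2\ \le\ (\E f)^{2/(2-\Delta)}\ \le\ (\E f)^{1+\Delta/2}.
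\end{align}
\item Talagrand \cite{Ta}: for every probability measure $\nu\ll\gamma$, an optimal coupling of $\omega\sim\gamma$ and $\omega'\sim\nu$ satisfies
$\E\|\omega-\omega'\|^2\le2\int\ln(d\nu/d\gamma)\,d\nu$.
\end{itemize}

\begin{LE}\label{le:forget}
Let $Z$ be a Borel function on $\R^d$ with finitely many values. There is a Gaussian pair $(\omega,\omega')$ such that
$Z(\omega')$ is independent of $\omega$ and $\E\|\omega-\omega'\|^2\le2H(Z)$.
\end{LE}
\begin{PROOF}
Let $q_z=\gamma(Z=z)$, and for $q_z>0$ let $\gamma_z$ be $\gamma$ conditioned on $Z=z$. Talagrand's inequality couples $\gamma$ with $\gamma_z$
at mean squared distance at most $2\ln(1/q_z)$. Draw $z$ with probability $q_z$, independently of $\omega$, and then draw $\omega'$ given $\omega$ from that coupling.
Then $\omega'$ has law $\sum_zq_z\gamma_z=\gamma$, and $Z(\omega')=z$ almost surely. Averaging over $z$ gives the distance bound.
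\end{PROOF}

Next we group rare events, so that their number plays no role.

\begin{LE}\label{le:group}
Let $0<a\le1/2$. Consider finitely many events, each of probability at most $a$, whose probabilities sum to $s$.
They can be partitioned into groups so that the union of each group has probability at most $2a$, and the vector $Z$ of indicators
of these unions has $H(Z)\le(s+a)\ln(e/a)$.
\end{LE}
\begin{PROOF}
Scan the events in a fixed order, and close the current group as soon as the sum of its probabilities exceeds $a$.
Each closed group has a sum $m\in(a,2a]$. At most one further group remains, with sum at most $a$.
An indicator of mean $q$ has entropy at most $q\ln(e/q)$, and this function increases on $[0,1]$. So a closed group contributes at most
$m\ln(e/m)\le m\ln(e/a)$, and the remaining group at most $a\ln(e/a)$. Entropy is subadditive.
\end{PROOF}

\begin{LE}\label{le:stage}
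Let $0<a\le1/2$, and let finitely many Borel sets $E_i$ satisfy $\gamma(E_i)\le a$ and $\sum_i\gamma(E_i)=s$. There is a Gaussian pair with
\[
\Prob(\omega'\in E_i\mid\omega)\le2a\ \ \text{a.s.\ for all } i,\qquad \E\|\omega-\omega'\|^2\le2(s+a)\ln(e/a).
\]
\end{LE}
\begin{PROOF}
Apply Lemma \ref{le:forget} to the vector $Z$ of Lemma \ref{le:group}. The event that $\omega'$ lies in the union of the group of $E_i$
is independent of $\omega$ and has probability at most $2a$.
\end{PROOF}

\noindent{\bf Remark.} In line 4 the groups and the measures $\gamma_z$ depend measurably on $w'_j$. Optimal couplings can be selected
measurably \cite[Corollary 5.22]{Vi}, so the algorithm is well defined.\\

A single use of Lemma \ref{le:stage} gives a squared distance of order $(h+1)\ln r$, however small $p$ is.
To gain from the rarity of the events, stage $j=1$ applies the lemma only to a final increment of small variance $\Delta_1$.
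This protects against $A_i$ unless $w'_1\in A_i^1$. Stage $2$ protects against those exceptions, and so on.

\subsection{Analysis of Algorithm \ref{alg}}
Given the pairs $(\omega_k,\omega'_k)$ with $k>j$, both $\omega_j$ and $\omega'_j$ have law $\gamma$.
Since $\Delta_J=1$ and $\theta_j^2+\Delta_j=1$, it follows that $(w_j,w'_j)$ is a Gaussian pair for every $j<J$.

\begin{LE}\label{le:shrink}
For $0\le j<J$ we have $\gamma(A_i^j)\le4^{-j}\gamma(A_i)$. Moreover $A_i^J=\emptyset$.
\end{LE}
\begin{PROOF}
For $1\le j<J$ the choice of $\Delta_j$ gives $p^{\Delta_j/2}=a_j^2/4$. By induction $\gamma(A_i^{j-1})\le p$, so Markov's inequality and \eqref{eq:nelson} yield
\[
\gamma(A_i^j)\ \le\ a_j^{-2}\,\gamma(A_i^{j-1})^{1+\Delta_j/2}\ \le\ \gamma(A_i^{j-1})/4 .
\]
Since $\theta_J=0$, the function that defines $A_i^J$ is the constant $\gamma(A_i^{J-1})\le4^{1-J}p\le4^{-J}/r\le a_J$.
\end{PROOF}

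\begin{LE}\label{le:prob}
For every $i$, $\Prob(g'\in A_i\mid g)\le1/r$ almost surely.
\end{LE}
\begin{PROOF}
Let $\Omega=(\omega_1,\dots,\omega_J)$. Given $\Omega$ and $w'_j$, the vector $\omega'_j$ has the law used in line 5.
If $w'_j\notin A_i^j$, then $w'_{j-1}\in A_i^{j-1}$ means that $\omega'_j\in E_i$. As $\omega_j$ is independent of $w'_j$, Lemma \ref{le:stage} gives, almost surely,
\[
\Prob(w'_{j-1}\in A_i^{j-1}\mid\Omega)\ \le\ \Prob(w'_j\in A_i^j\mid\Omega)+2a_j .
\]
Sum over $j$ and use $A_i^J=\emptyset$ to get $\Prob(g'\in A_i\mid\Omega)\le2\sum_ja_j\le1/r$. Finally, $g$ is a function of $\Omega$.
\end{PROOF}

\begin{LE}\label{le:dist}
If $h\ge4$, then $\E\|g-g'\|^2\le256\,h\,(\ln r)^2/\ln(1/p)$.
\end{LE}
\begin{PROOF}
Unrolling line 6,
\[
g-g'\ =\ \sum_{j=1}^J\theta_1\cdots\theta_{j-1}\sqrt{\Delta_j}\,(\omega_j-\omega'_j).
\]
Term $j$ has mean zero given the pairs with larger index, so the terms are orthogonal in $L^2$.
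At stage $j$, the sum $s$ of the measures of the sets $E_i$ has mean at most $\sum_i\Prob(w'_{j-1}\in A_i^{j-1})\le4^{1-j}h$, by Lemma \ref{le:shrink}. Hence
\[
\E\|g-g'\|^2\ \le\ \sum_{j=1}^J2\Delta_j\,(4^{1-j}h+a_j)\ln(e/a_j).
\]
Because $r\ge2$ and $h\ge4$, we have $\ln(2/a_j)\le(j+3)\ln r$, $\ \ln(e/a_j)\le(j+3.5)\ln r$ and $a_j\le2^{-j-4}h$. So the right-hand side is at most
\[
\frac{8h(\ln r)^2}{\ln(1/p)}\ \sum_{j\ge1}(j+3)(j+3.5)\big(4^{1-j}+2^{-j-4}\big).
\]
The series equals $770/27+59/32$, which is less than $32$.
\end{PROOF}

\begin{THM}\label{thm:coupling}
Let finitely many Borel sets satisfy $\gamma(A_i)\le p$ and $\sum_i\gamma(A_i)\le h$, with $p,h>0$, and let $2\le r\le1/(4p)$. There is a Gaussian pair $(g,g')$ with
\[
\max_i\ \Prob(g'\in A_i\mid g)\le\frac1r\ \ \text{a.s.},\qquad \E\|g-g'\|^2\le\frac{256\,h\,(\ln r)^2}{\ln(1/p)} .
\]
\end{THM}
\begin{PROOF}
For $h\ge4$, combine Lemmas \ref{le:prob} and \ref{le:dist}. Otherwise choose an integer $M$ with $Mh\ge4$. Apply the result in $(\R^d)^M$
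to the sets ``block $k$ lies in $A_i$'', whose measures sum to at most $Mh$. Some block accounts for at most $1/M$ of the mean squared distance.
Keep only that block of each vector. The bound on conditional probabilities survives, by the tower property.
\end{PROOF}

\subsection{From couplings to prices}
A \emph{policy} is a Borel map $x:\R^d\to P$. Write $V(x)=\E\,c(x(g)|g)$, $\ \bar x=\E\,x(g)$, and $D(x)^2=\E\|B(x(g)-\bar x)\|^2$.

\begin{LE}\label{le:cost}
For every policy $x$ and every Gaussian pair,
\[
\E\,c(x(g')|g)\ \le\ V(x)+D(x)\sqrt{\E\|g-g'\|^2}.
\]
If $P$ is convex, then $\hat x(g)=\E[x(g')\mid g]$ is a policy with mean $\bar x$, and $V(\hat x)$ obeys the same bound.
\end{LE}
\begin{PROOF}
Since $g'$ has law $\gamma$, we have $V(x)=\E\,c(x(g')|g')$ and $\E[u(g)-u(g')]=0$. Therefore
\[
\E\,c(x(g')|g)-V(x)\ =\ \E\big[(u(g)-u(g'))^TB(x(g')-\bar x)\big].
\]
Apply Cauchy--Schwarz and the Lipschitz property of $u$. The bound on $V(\hat x)$ follows from Jensen's inequality.
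\end{PROOF}

\begin{THM}\label{thm:main}
Call feature $i$ hot at $x$ if $\phi_i(x)>\tau_i$. Suppose that each feature is hot at $x^*(g)$ with probability at most $p$, and that the
expected number of hot features is at most $h$, where $p,h>0$. Let $2\le r\le1/(4p)$, and let $\Gamma$ be the right-hand side of \eqref{eq:main}.
\begin{itemize}
\item[(i)] For every compact $P$ there is a random point $X\in P$ such that, almost surely given $g$, each feature is hot at $X$ with probability at most $1/r$, and
$\E[c(X|g)-c(x^*(g)|g)]\le\Gamma$.
\item[(ii)] If $P$ is convex, $\phi_i(x^*(g))\le\Lambda_i$ almost surely and $\tau_i\le\Lambda_i$, then the caps $\kappa_i=\tau_i+(\Lambda_i-\tau_i)/r$ have $\Pi(\kappa)\le\Gamma$.
\end{itemize}
\end{THM}
\begin{PROOF}
Apply Theorem \ref{thm:coupling} to $A_i=\{g:\phi_i(x^*(g))>\tau_i\}$, and put $X=x^*(g')$. Lemma \ref{le:cost} gives (i).
For (ii) take $\hat x(g)=\E[X\mid g]$. By convexity of $\phi_i$,
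\[
\phi_i(\hat x(g))\ \le\ \tau_i+(\Lambda_i-\tau_i)\,\Prob(g'\in A_i\mid g)\ \le\ \kappa_i .
\]
So $\Pi(\kappa)\le V(\hat x)-V(x^*)\le\Gamma$.
\end{PROOF}

\noindent{\bf Remark.} The construction does not use optimality. It turns any policy $x$ that meets the hypotheses of (ii) into a capped policy with the same mean,
and it raises $V$ by at most $\Gamma$, with $D(x)$ in place of $D$. It can therefore be iterated.

\subsubsection{Activities}\label{sec:act}
In the \emph{activity model}, $P\subset\R^N_+$ is convex and
\[
c(x|g)=\sum_{j=1}^N\bar c_j\,(1+\sigma\psi(g_j))\,x_j,\qquad \phi_i(x)=\sum_{j\in N_i}\bar c_jx_j,
\]
where $\bar c\ge0$, $\sigma>0$, and the sets $N_i$ partition the variables. \emph{Gaussian noise} means $\psi(t)=t$. \emph{Uniform noise} means $\psi(t)=2F(t)-1$,
with $F$ the standard normal distribution function, so that $\psi(g_j)$ is uniform on $[-1,1]$. Both functions are $1$-Lipschitz, and we take $B=\sigma\,\mathrm{diag}(\bar c)$.

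Let $\Lambda$ be an almost sure upper bound on $\max_i\phi_i(x^*(g))$, and put
\[
\mu_i=\E\,\phi_i(x^*(g)),\qquad C=\sum_i\mu_i,\qquad R=\Lambda/\max_i\mu_i .
\]
Here $C$, assumed positive, is the mean cost of the optimum at the average prices $\bar c$. Relative prices are taken with respect to $C$.
A policy $x$ whose activities are at most $\Lambda'$ and have means $\mu_i$ satisfies
\begin{align}\label{eq:D}
D(x)^2\ \le\ \sigma^2\,\E\sum_j(\bar c_jx_j)^2\ \le\ \sigma^2\,\E\sum_i\phi_i(x)^2\ \le\ \sigma^2\Lambda'C .
\end{align}

\begin{THM}\label{thm:gauss}
In the activity model with Gaussian noise, for $2\le r\le\sqrt R/8$, the price of capping all activities at $\Lambda/r$ is at most $160\,\sigma C\ln r/\sqrt{\ln R}$.
\end{THM}
\begin{PROOF}
Suppose that a policy has activities at most $\Lambda'$, where $\Lambda'\ge\Lambda/r$, with means $\mu_i$. Put $\tau_i=\Lambda'/3$. By Markov's inequality, each activity is hot with
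probability at most $3r/R\le R^{-1/2}$, and we may take $h=3C/\Lambda'$. Since $R\ge256$, the preceding remark applies with $p=R^{-1/2}$ and with $4$ in place of $r$.
The new policy has the same means, and its activities are at most $\Lambda'/3+\Lambda'/6=\Lambda'/2$. By \eqref{eq:D}, $V$ grows by at most
\[
16\,\sigma\sqrt{\Lambda'C}\,\sqrt{3C/\Lambda'}\ \frac{\ln4}{\sqrt{(\ln R)/2}}\ \le\ \frac{55\,\sigma C}{\sqrt{\ln R}} .
\]
Start from $x^*$ and perform $\lceil\log_2r\rceil\le2.9\ln r$ such halvings.
\end{PROOF}

Uniform noise permits more. Each activity can be capped near a geometric interpolation between the peak and its own mean.

\begin{THM}\label{thm:unif}
In the activity model with uniform noise, for $0<\epsilon\le1/16$, the caps
\[
\kappa_i\ =\ \epsilon^{-1}\Lambda^{1-\epsilon}\mu_i^{\epsilon}
\]
have $\Pi(\kappa)\le6\sigma\epsilon C$. In particular, if $r\ge2$ and $\ln R\le r\le R^{1/32}$, the price of capping all activities at $\Lambda/r$ is at most $12\,\sigma C\ln r/\ln R$.
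\end{THM}
\begin{PROOF}
Scale $\bar c$ so that $\Lambda=1$. We first average over independent noise, and then remove the exceptions by Lemma \ref{le:forget}.

Put $\Delta=8\epsilon\le1/2$, $\theta=\sqrt{1-\Delta}$ and $x=T_\theta x^*$. Since $T_\theta$ is self-adjoint and preserves means,
\[
V(x)-V(x^*)\ =\ \sigma\sum_j\bar c_j\,\E\big[(T_\theta\psi-\psi)(g_j)\,x^*_j(g)\big]\ \le\ \sigma C\,\sup|T_\theta\psi-\psi| .
\]
We have $T_\theta\psi(t)=\psi(\rho t)$, with $\rho=\sqrt{(1-\Delta)/(1+\Delta)}$. Also $|t\psi'(t)|\le1/2$ for all $t$.
So the supremum is at most $\frac12\ln(1/\rho)\le0.55\Delta$, and $V(x)-V(x^*)\le4.4\,\sigma\epsilon C$.

The function $f_i=\phi_i(x)=T_\theta\phi_i(x^*)$ takes values in $[0,1]$ and has mean $\mu_i$. By \eqref{eq:nelson}, $\E f_i^2\le\mu_i^{1+4\epsilon}$.
Write $m_i=\mu_i^\epsilon$, so that $\kappa_i=m_i/\epsilon$, and let $I'=\{i:0<m_i<\epsilon\}$. For $i\in I'$ put $A_i=\{f_i>\kappa_i/2\}$. By Markov's inequality,
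\[
\gamma(A_i)\ \le\ q_i\ \doteq\ 4\epsilon^2m_i^2\mu_i\ \le\ \mu_i\ \le\ \kappa_i/2 .
\]
Since $m_i<\epsilon\le1/16$, we have $\ln(e/q_i)\le(4+1/\epsilon)\ln(1/m_i)$. Moreover $m_i(4+1/\epsilon)\le5/4$ and $m_i\ln(1/m_i)\le(\ln16)/16<1/5$.
It follows that $q_i\ln(e/q_i)\le\epsilon^2\mu_i$. The vector $Z=(\one_{A_i})_{i\in I'}$ therefore has $H(Z)\le\epsilon^2C$.

Take the Gaussian pair of Lemma \ref{le:forget} for this $Z$, and let $\hat x(g)=\E[x(g')\mid g]$. For $i\in I'$ we get
$\phi_i(\hat x)\le\kappa_i/2+\gamma(A_i)\le\kappa_i$. For every other $i$, either $\kappa_i\ge1$ or $\mu_i=0$, and the cap holds almost surely as well.
By Lemma \ref{le:cost} and \eqref{eq:D},
\[
V(\hat x)-V(x)\ \le\ \sigma\sqrt C\,\sqrt{2\epsilon^2C}\ \le\ 1.5\,\sigma\epsilon C .
\]
This proves the first claim. For the second, take $\epsilon=2\ln r/\ln R$. Every cap is at most $\Lambda/(\epsilon R^\epsilon)$, and $\epsilon R^\epsilon=\epsilon r^2\ge r$.
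\end{PROOF}

We can now say which of the two outcomes in the Introduction to expect.

\begin{CO}
In the setting of Theorem \ref{thm:unif}, let $\Phi$ be any weighted average of the sorted activities. Suppose that, with probability at least $1-\delta$,
both $\Phi(x^*)\ge\Lambda/2$ and $c(x^*|g)\ge C/2$. Let $\lambda,\xi>0$, and suppose that $\epsilon R^\epsilon\ge2/\lambda$. Then, with probability at least $1-\delta-12\sigma\epsilon/\xi$,
some $x\in P$ has
\[
\Phi(x)\le\lambda\,\Phi(x^*)\quad\text{and}\quad c(x|g)\le(1+\xi)\,c(x^*|g).
\]
\end{CO}
\begin{PROOF}
The caps of Theorem \ref{thm:unif} are at most $\lambda\Lambda/2$. By Markov's inequality, imposing them costs more than $\xi C/2$ with probability at most $12\sigma\epsilon/\xi$.
\end{PROOF}

\noindent Such a point is exactly what an impossibility certificate in \cite{BS} excludes. For fixed $\sigma$, $\lambda$ and $\xi$, we may let $\epsilon\to0$ as $R\to\infty$.
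Outcome (b) then has probability at most $\delta+o(1)$.

\subsubsection{Mixed-integer feasible sets}
For nonconvex $P$, the lottery in Theorem \ref{thm:main}(i) cannot in general be replaced by one point: an unsplittable flow must use a single bridge.
A single point does suffice if the concentration remains unpredictable once the integer decisions are known.

\begin{CO}
Let $P$ be the union of compact convex sets $P_1,\dots,P_M$, and let $W(g)$ be the first index with $x^*(g)\in P_{W(g)}$.
Let $\tau_i,\Lambda_i,\kappa_i,h$ be as in Theorem \ref{thm:main}, and let $r\ge2$. Suppose that, conditionally on $W$, each feature is hot at $x^*(g)$ with probability at most $1/(2r)$. Then
\[
\Pi(\kappa)\ \le\ D\sqrt{2\ln M+2(h+1)\ln(2er)} .
\]
\end{CO}
\begin{PROOF}
For each value of $W$, apply Lemma \ref{le:group} to the hot events under the conditional law, with $a=1/(2r)$. Let $Z$ consist of $W$ and the
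indicators of the resulting unions. By the chain rule, $H(Z)\le\ln M+(h+1)\ln(2er)$. Take the pair of Lemma \ref{le:forget}, and set
$X=\E[x^*(g')\mid g,W(g')]$. This point lies in $P_{W(g')}$. Since $Z(g')$ is independent of $g$, each feature is hot at $x^*(g')$ with
probability at most $1/r$ given $g$ and $W(g')$. So $X$ satisfies the caps. Jensen's inequality and Lemma \ref{le:cost} bound its expected cost.
\end{PROOF}

\noindent For a convex program with $b$ binary variables, $\ln M\le b\ln2$.

\section{Examples}\label{sec:examples}
\subsection{Disjoint nearly shortest paths}
Take any directed graph with an $s$--$t$ path, and give its arcs independent lengths, uniform on $[1-\sigma,1+\sigma]$ with $\sigma<1$.
Suppose that no arc lies on the shortest $s$--$t$ path with probability above $p$. Let $0<\epsilon\le1/16$, and suppose that $k=\lfloor\epsilon p^{-\epsilon}\rfloor\ge1$.

Apply Theorem \ref{thm:unif} to the unit $s$--$t$ flows with $0\le x\le1$, with one activity per arc and $\Lambda=1$. All caps are at most $1/k$.
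Multiply the capped flow by $k$ and use the integrality of minimum-cost flows. We obtain $k$ \emph{arc-disjoint} paths whose average length, in expectation,
is at most $1+6\sigma\epsilon/(1-\sigma)$ times the expected distance from $s$ to $t$.

\subsection{Fragile constraints}
A solution at which some constraints are nearly tight can be made infeasible by small errors in the data \cite{BN,BS}.
Let $P$ be convex, let $\phi_i(x)\le0$, $i\in I$, be some of its constraints, and let $s_i>0$ be desired margins.
Suppose that, at the optimum, each margin is missed with probability at most $p\le1/8$, and that on average at most $h$ are missed.
Use Theorem \ref{thm:main} with $\Lambda_i=0$, $\tau_i=-s_i$ and $r=2$. It shows that \emph{all} these constraints can be given slack $s_i/2$,
at a price of at most $12D\sqrt{h/\ln(1/p)}$.

\subsection{Parallel routes and matching lower bounds}
Suppose that one unit must be sent over $n$ parallel routes with costs $S_1,\dots,S_n$, sorted as $S_{(1)}\le\dots\le S_{(n)}$.
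For integer $r\le n$, capping each route at $1/r$ raises the optimal cost from $S_{(1)}$ to the mean of $S_{(1)},\dots,S_{(r)}$.

Let the $S_k$ be independent, with a common log-concave density and distribution function $G$. Then $G$ is log-concave \cite{Pr}, so
$Q(t)=G^{-1}(e^{-t})$ is convex and decreasing for $t>0$.

\begin{LE}\label{le:order}
Let $L\ge\ln n+2$ and $\beta>0$. Suppose that $Q(s)-Q(t)\ge\beta(t-s)$ for $0<s\le t\le L$. Then, for integers $2\le r\le n$,
\[
\E\Big[\frac1r\sum_{k=1}^rS_{(k)}-S_{(1)}\Big]\ \ge\ \frac\beta2\,\ln r .
\]
\end{LE}
\begin{PROOF}
Write $S_{(k)}=Q(Y_k)$, where $Y_1\ge\dots\ge Y_n$ are $n$ independent standard exponential variables in sorted order. Then
\[
S_{(k)}-S_{(1)}\ \ge\ \beta\big(\min\{Y_1,L\}-\min\{Y_k,L\}\big)\ \ge\ \beta\big(Y_1-Y_k-(Y_1-L)^+\big).
\]
Let $\eta_k=1+\dots+1/k$ and $\eta_0=0$. We have $\E(Y_1-Y_k)=\eta_{k-1}$ and $\E(Y_1-L)^+\le ne^{-L}\le e^{-2}$.
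Averaging over $k\le r$ gives the lower bound $\beta(\eta_r-1-e^{-2})$. Finally, $\eta_r-1-e^{-2}\ge\frac12\ln r$ holds at $r=2$, and it persists because
$1/(r+1)\ge\frac12\ln(1+1/r)$.
\end{PROOF}

\begin{THM}\label{thm:lower}
Let $n\ge8$, $2\le r\le n$ and $h\ge1$ be integers, and let $\sigma>0$.
\begin{itemize}
\item[(i)] There is a linear program with Gaussian costs, with $p=1/n$ and $h$ hot features, in which the caps of Theorem \ref{thm:main}(ii), and every
lottery under which each feature is hot with probability at most $1/r$ given $g$, have price at least $D\sqrt h\,\ln r/\big(6\sqrt{\ln(1/p)}\big)$.
\item[(ii)] There are activity models with $R=n$ in which the cap $\Lambda/r$ has price at least $\sigma C\ln r/(6\sqrt{\ln R})$ for Gaussian noise,
and at least $\sigma C\ln r/(60\ln R)$ for uniform noise.
\end{itemize}
\end{THM}
\begin{PROOF}
First let the $S_k$ be standard Gaussian, and take $L=2\ln n$. Put $y=-Q(L)\ge0$. From $e^{-L}=F(-y)\le e^{-y^2/2}$ we get $y\le2\sqrt{\ln n}$.
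The standard lower bound on the Mills ratio gives
\[
-Q'(L)\ =\ \frac{F(-y)}{F'(y)}\ \ge\ \frac1{1+y}\ \ge\ \frac1{3\sqrt{\ln n}} .
\]
By convexity of $Q$, Lemma \ref{le:order} applies with $\beta=1/(3\sqrt{\ln n})$.

Now take $h$ independent copies of the network, with route costs $1+\sigma S_k$. The features are the flows, with $\tau_i=0$ and $\Lambda_i=1$.
Then $p=1/n$, exactly $h$ features are hot at the optimum, and $D\le\sigma\sqrt h$. The caps $1/r$ have price at least $h\sigma\ln r/(6\sqrt{\ln n})$.
The conditional mean of a lottery as in (i) satisfies these caps and has the same expected cost. This proves (i).
The case $h=1$ has $C=1$ and $R=n$, and proves the Gaussian part of (ii).

For uniform noise, let each route consist of $L=\lceil\ln n\rceil+2$ arcs in series, with $\bar c_j=1$ and one activity per arc.
Then $\Lambda=1$, $R=n$ and $C=L\le2.5\ln n$. Route $k$ costs $L+\sigma S_k$, where $S_k$ is a sum of $L$ independent uniform variables on $[-1,1]$.
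Comparing with the volumes of a cube and of a simplex, for $0\le s\le2L$,
\[
\Big(\frac s{2L}\Big)^L\ \le\ G(s-L)\ \le\ \frac{(s/2)^L}{L!}\ \le\ \Big(\frac{es}{2L}\Big)^L .
\]
Hence $Q(L)\ge-L+2Le^{-2}$ and $Q(3L)\le-L+2Le^{-3}$. By convexity of $Q$, Lemma \ref{le:order} applies with $\beta=e^{-2}-e^{-3}\ge1/12$.
The price is at least $\sigma\ln r/24\ge\sigma C\ln r/(60\ln n)$.
\end{PROOF}

\noindent{\bf Discussion points.}\\
\noindent(i) Up to constants, and in the stated ranges, parallel routes are the worst case. No convex constraints, however they couple the variables,
make accidental concentration more expensive to remove.\\
\noindent(ii) One gap remains. For uniform noise and fixed $r$, the worst-case relative price lies between the orders $\sigma/\ln R$ and $\sigma\ln\ln R/\ln R$.\\
\noindent(iii) The constants are not optimized, and the bounds of Section \ref{sec:act} are informative only for very large $R$. They are scaling laws, and
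we do not claim that they reproduce the percentages reported in \cite{BS}. Our model also keeps $P$ fixed, so it does not cover concentration caused by random demands or capacities.

\end{document}
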